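# VM-GP: Consistent and Nearly Minimax Online Learning in Sensor Networks with Partial Measurements and Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a sensor network that must estimate the state of a Lur'e system and learn its unknown nonlinearity from noisy partial measurements. Existing Gaussian process (GP) schemes guarantee accuracy only up to a floor set by the noise. We remove this floor for bounded, zero-mean, i.i.d. noise of any size and of unknown distribution. For the squared exponential kernel, and for every other entire kernel, we construct an online GP model with a uniform error bound. Its cumulative squared error over $T$ steps is $\sqrt T$ up to logarithmic factors. This holds along every bounded trajectory, without excitation, mixing or hyperbolicity. An accompanying observer asymptotically matches the best continuous observer with the same memory, even one designed from the true model. The order $\sqrt T$ is optimal, even when the noise distribution is known. We also show that no polynomial rate is possible for Matérn kernels, and that consistency is impossible if the noise need not be identically distributed.

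## I. Introduction

Learning-based estimation and control rely on GP regression because its posterior variance bounds the model error. Such bounds require the training inputs, which are states of the plant, to be known exactly. A sensor network sees only noisy projections of these states.

Yang et al. [1] address this difficulty with COIN-GP, which reconstructs training pairs from windows of measurements. The reconstructed inputs are noisy, and the resulting error bound does not vanish as data accumulate. Regression on noisy inputs is in general biased, and correcting the bias normally requires the noise distribution.

This paper asks whether the dynamics can nevertheless be learned exactly, and how fast. We answer both questions for entire kernels, which include the kernel used in the simulations of [1].

The main idea is that a deterministic plant acts as its own second sensor. From one window of measurements, the network learns a *virtual measurement* of the next window. Comparing virtual and actual measurements reveals the empirical distribution of the noise-free data, without recovering any individual sample. A GP is then trained on that distribution. We call the method VM-GP.

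### A. Related Work

Observers are combined with GP models in [1], [2], with practical convergence guarantees. Uniform GP error bounds [3], [4], [5] allow noise in the labels but assume exact inputs. Nonparametric rates for learning from one trajectory [6], [7] likewise assume an observed state. GP regression with noisy inputs is treated by an approximation in [8], and for independent samples with Gaussian input errors in [9].

For deterministic systems observed in noise, see the survey [10]. Lalley and Nobel [11] recover orbits of expansive maps under sufficiently small bounded noise. They also show that orbit recovery can be impossible under other noise.

The closest work is by Gassiat, Le Corff and Lehéricy. In [12] they prove that a stationary hidden Markov chain is identifiable under additive noise of unknown law, subject to tail and dependence conditions. They give consistent estimators and leave rates open. For independent samples they obtain logarithmic minimax rates for the signal density [13], and an almost parametric rate for the radius of spherical data is obtained in [14]. To our knowledge, no earlier result gives a rate for the dynamics under unknown noise that holds uniformly over all bounded trajectories.

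Several ingredients are borrowed. Lagged outputs are classical instrumental variables [15], and we use them through a kernel moment criterion [16]. Our denoising step rests on Kotlarski's identity for repeated measurements [17], in the mean-independent form used by Schennach [18]. Training an estimator on noisy labels is the idea of [19]. The new step is to generate the repeated measurement from the dynamics and to prove that the whole procedure is Lipschitz stable, with no condition on instrument strength or on the zeros of characteristic functions.

### B. Contribution and Structure

- **Data collection.** Two convex programs recover the empirical distribution of the noise-free training data at the parametric rate, against analytic test functions (Theorem 1).
- **Learning and estimation.** The resulting GP has a uniform error bound and cumulative squared error $\sqrt T$ up to logarithms (Theorem 2). The observer competes with observers that know the model (Theorem 3).
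- **Fundamental limits.** The order $\sqrt T$ cannot be improved. Neither finite smoothness nor merely independent noise suffices for it (Theorem 4).

Section II sets up the problem, and Section III presents the method and its guarantees. Section IV gives the lower bounds, and Section V discusses limitations. All proofs are in the Supplementary Material that follows.

## II. Preliminaries and Problem Formulation

### A. Notation and Graph Theory

For real or complex vectors, $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|$ denote the maximum, $\ell_1$ and Euclidean norms. The letter $c$ denotes a positive constant that may change from line to line. It depends only on the known problem data and design choices. It never depends on time, the confidence level, the unknown function, the trajectory or the noise law.

The nodes $1,\dots,N$ communicate over a directed graph that may vary in time.

**Assumption 1.** There is a known $D\ge0$ such that, at time $k$, every node has all measurements taken up to time $k-D$.

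If the union of the graphs over any $\tau$ consecutive steps is strongly connected, forwarding measurements gives $D=(N-1)\tau$. All nodes run the same algorithm, so we omit the node index from their estimates.

### B. Problem Formulation

As in [1], the plant and the sensors are
$$
x(k+1)=Ax(k)+Bf(x(k)),\qquad y_i(k)=C_ix(k)+v_i(k). \tag{1}
$$
The matrices are known, while $f:\mathbb R^n\to\mathbb R^m$ and the deterministic initial state are unknown. Stacking the sensors gives $y(k)=Cx(k)+v(k)\in\mathbb R^p$.

**Assumption 2.** For every complex $z\neq0$,
$$
\operatorname{rank}\begin{bmatrix}zI-A&-B\\ C&0\end{bmatrix}=n+m .
$$

This condition concerns the network as a whole. No individual pair $(A,C_i)$ needs to be observable.

**Assumption 3.** For known $R$ and $\bar v$, we have $|x(k)|\le R$ and $|v(k)|\le\bar v$ for all $k$. The vectors $v(k)$ are i.i.d. with zero mean.

The noise law is otherwise unknown. It may be discrete, asymmetric or correlated across sensors, and $\bar v$ may be much larger than $R$. After rescaling the outputs, we assume $|Cx(k)|\le1$ and $|v(k)|\le1$.

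**Definition 1.** An online learner produces a function $\hat f_k$ from the data available at time $k$. Its cumulative model error is
$$
\mathcal R_T=\sum_{k=0}^T\|\hat f_k(x(k))-f(x(k))\|^2 .
$$
The learner is *consistent* if $\mathcal R_T/T\to0$.

### C. Gaussian Process Regression

Let $\kappa$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H_\kappa$, and write $\kappa_x=\kappa(x,\cdot)$. Take training pairs $(\xi_\iota,\varphi_\iota)$ with noise variances $\lambda/w_\iota$, and put
$$
\Sigma=\sum_\iota w_\iota\,\kappa_{\xi_\iota}\otimes\kappa_{\xi_\iota},\qquad b=\sum_\iota w_\iota\varphi_\iota\kappa_{\xi_\iota}.
$$
The posterior mean and the posterior variance at $x$ are
$$
(\Sigma+\lambda I)^{-1}b\qquad\text{and}\qquad \lambda\langle\kappa_x,(\Sigma+\lambda I)^{-1}\kappa_x\rangle . \tag{2}
$$
Vector labels are treated componentwise.

**Definition 2.** A kernel is *entire* if the functions in the unit ball of its RKHS extend to entire functions that are uniformly bounded on each bounded complex set.

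Polynomial kernels are entire. So is the squared exponential kernel, with any length scales. Indeed, the RKHS of $e^{-\|x-x'\|^2/2}$ consists of the functions [20]
$$
g(x)=e^{-\|x\|^2/2}\sum_\alpha g_\alpha x^\alpha,\qquad \|g\|_\kappa^2=\sum_\alpha\alpha!\,g_\alpha^2<\infty . \tag{3}
$$

**Assumption 4.** The kernel $\kappa$ is entire, and each component of $f$ satisfies $\|f_l\|_\kappa\le\Gamma$ for a known $\Gamma>0$.

## III. Cooperative Learning with Unknown Noise

### A. Data Collection Strategy

Choose an observer memory $H\ge n$, and set $L=D+H+n+1$ and $d=pL$. Define the window
$$
Y_j=\big(y(j-D-H),\dots,y(j+n)\big)=Z_j+V_j\in\mathbb R^d,
$$
where $Z_j$ is the noise-free part. Both $Z_j$ and $V_j$ lie in $\mathbb B=[-1,1]^d$. Let $\nu$ be the law of $V_j$, and write
$$
\bar g(z)=\int g(z+v)\,d\nu(v).
$$

The first lemma is a standard fact of geometric control (cf. [21]).

**Lemma 1.** Under Assumption 2 there are matrices $S$ and $U$ such that $x(j)=SZ_j$ and $u(j)=UZ_j$ along every solution of $x(k+1)=Ax(k)+Bu(k)$. If Assumption 2 fails, no finite window admits such matrices.

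*Proof:* Supplement A.

The collectability condition of [1] yields such matrices from a single sensor, so it implies Assumption 2.

With $F(x)=Ax+Bf(x)$, Lemma 1 gives
$$
Z_{j+L}=\Phi(Z_j),\qquad \Phi(z)=\big(CF^{i}(Sz)\big)_{i=n+1}^{n+L}, \tag{4}
$$
where $F^i$ is the $i$-th iterate. The map $\Phi$ is unknown but entire. From the known data we can therefore fix $K\ge1$ such that $|\Phi(z)|\le K$ and $|\Phi(\Phi(z))|\le K$ for all complex $|z|\le480$. Put
$$
\gamma=(4/3)^{d/2},\quad \rho_1=2(K+1),\quad \rho_2=2(\rho_1+1),\quad \rho_3=24\rho_2+1740 .
$$

Test functions are taken from the space $\mathcal S_\rho$ of real power series $h(z)=\sum_\alpha h_\alpha z^\alpha$ in $d$ variables with
$$
\|h\|_\rho^2=\sum_\alpha h_\alpha^2\rho^{2|\alpha|_1}<\infty .
$$
This is the RKHS of the Szegő kernel $\prod_l(1-z_lz_l'/\rho^2)^{-1}$. The norm increases with $\rho$. By the Cauchy–Schwarz inequality and Parseval's identity, with suprema over complex $z$,
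$$
\gamma^{-1}\sup_{|z|\le\rho/2}|h(z)|\le\|h\|_\rho\le\sup_{|z|<\rho}|h(z)| . \tag{5}
$$

The stability of the method rests on the next lemma. Part (i) is a classical type of division estimate (cf. [22]), and part (ii) is its analogue for Wronskians.

**Lemma 2.** Let $q$ and $g$ be entire on $\mathbb C$, with $q(0)=1$ and $|q(\zeta)|\le e^{|\zeta|}$. Let $a\ge1$ and $\eta\ge0$.

(i) If $|gq|\le\eta e^{a|\zeta|}$ on $\mathbb C$, then $|g|\le\eta e^{(2a+72)|\zeta|}$.

(ii) If $g(0)=0$ and $|g'q-gq'|\le\eta e^{a|\zeta|}$ on $\mathbb C$, then $|g|\le\eta e^{(2a+146)|\zeta|}$.

*Proof:* Supplement B.

As a consequence, entire functions of the noise-free window have bounded unbiased estimators, whatever the noise law.

**Lemma 3.** For each $h\in\mathcal S_{480}$ there is $g\in\mathcal S_4$ with $\bar g=h$ on $\mathbb B$ and $\|g\|_4\le\gamma\|h\|_{480}$.

*Proof:* Supplement C.

The function $g$ depends on $\nu$, so it is used only in the analysis.

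At time $k\ge8L$, each node knows $Y_{j-2L}$, $Y_{j-L}$ and $Y_j$ for all $j\in\mathbb I_k=\{3L,\dots,k-L\}$. Let $\mathbb A_k$ denote the average over $j\in\mathbb I_k$. Let $\mu_k$ be the empirical distribution of the unobserved windows $Z_j$, $j\in\mathbb I_k$.

**Algorithm 1 (data acquisition at time $k\ge 8L$).**

1. For $l=1,\dots,d$, let $\hat G_l$ minimize
$$
J_l(G)=\sup_{\|\chi\|_4\le1}\Big|\mathbb A_k\big[(Y_{j,l}-G(Y_{j-L}))\,\chi(Y_{j-2L})\big]\Big|
$$
over $\|G\|_4\le\gamma K$. Define the virtual measurements $\tilde Y_j=\hat G(Y_{j-L})$.

2. Let $\hat\mu_k$ minimize
$$
J(\pi)=\max_l\sup_{\|h\|_{\rho_2}\le1}\Big|\int\mathbb A_k\big[(z_l-\tilde Y_{j,l})\,h(z+Y_j)\big]\,d\pi(z)\Big|
$$
over probability measures $\pi$ on the grid $\mathbb B\cap\lceil\sqrt k\rceil^{-1}\mathbb Z^d$.

3. For each atom $z$ of $\hat\mu_k$, output the pair $(Sz,Uz)$ with weight $|\mathbb I_k|\,\hat\mu_k(\{z\})$.

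**Remark 1.** Each squared supremum is an explicit quadratic form in a Szegő Gram matrix. With the representer theorem in Step 1, both steps are finite convex programs, of size polynomial in $k$ for fixed $d$. Step 2 uses the following symmetry. If $Z$, $Z'$ and $V$ are independent, and $Z$ and $Z'$ have the same law, then $\mathbb E[(Z'-Z)h(Z'+Z+V)]=0$. The noise law is never estimated.

Fix $\delta\in(0,1)$ and put $\varepsilon_k=\sqrt{\log(2k/\delta)/k}$.

**Theorem 1.** Under Assumptions 1–4, there is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $k\ge8L$ and all $h\in\mathcal S_{\rho_3}$,
$$
\Big|\int h\,d\hat\mu_k-\int h\,d\mu_k\Big|\le c\,\varepsilon_k\|h\|_{\rho_3}, \tag{6}
$$
$$
\Big|\mathbb A_k\big[(\tilde Y_j-Z_j)\,h(Y_j)\big]\Big|\le c\,\varepsilon_k\|h\|_{\rho_3}. \tag{7}
$$

*Proof:* Supplement D.

**Remark 2.** Steps 1 and 2, and the proof of Theorem 1, use the plant only through the recursion $Z_{j+L}=\Phi(Z_j)$ and the bound $K$. They therefore apply to any bounded signal obeying an unknown entire recursion, provided $L$ and $K$ are known. The matrices $A,B,C$ serve to express the result in state coordinates.

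### B. Observer-based Cooperative Learning

Let $\lambda_k=c_0\sqrt{k\log(2k/\delta)}$, where $c_0\ge1$ is a constant fixed in Supplement F. For $k<8L$, all estimates are zero. For $k\ge8L$, each node computes two GP posteriors.

*Model.* Let $\hat f_k$ and $\hat\sigma_k^2$ be the mean and variance (2) for the weighted data of Algorithm 1, with $\lambda=2\lambda_k$.

*Observer.* The latest measurements available at time $j$ are
$$
r(j)=\big(y(j-D-H),\dots,y(j-D)\big)\in\mathbb R^{n'},\qquad n'=p(H+1).
$$
Choose an entire kernel $\kappa'$ on $\mathbb R^{n'}$. Let $\hat\psi_k$ be the posterior mean for the pairs $(r(j),S\tilde Y_j)$, $j\in\mathbb I_k$, with unit weights and $\lambda=\lambda_k$. The estimate of the current state is $\hat x(k)=\hat\psi_k(r(k))$.

### C. Performance Analysis

We need a delayed version of the information-gain bound of [23].

**Lemma 4.** Let $\kappa$ be an entire kernel on $\mathbb R^n$, let $|x_j|\le R$, and put $\Sigma_k=\sum_{j\in\mathbb I_k}\kappa_{x_j}\otimes\kappa_{x_j}$. Then
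$$
\sum_{k=8L}^T\langle\kappa_{x_k},(\Sigma_k+I)^{-1}\kappa_{x_k}\rangle\le c\log^{n+1}T .
$$

*Proof:* Supplement E.

For comparison, let $\sigma_k^2$ be the posterior variance of a GP trained at the *true* states $x(j)$, $j\in\mathbb I_k$, with noise variance $\lambda_k$. The following is the main result.

**Theorem 2.** Let Assumptions 1–4 hold. On $\mathcal E$, for all $k\ge8L$ and all $x\in\mathbb R^n$,
$$
|\hat f_k(x)-f(x)|\le\tfrac32\Gamma\,\hat\sigma_k(x),\qquad \hat\sigma_k^2(x)\le2\sigma_k^2(x). \tag{8}
$$
Moreover, for all $T\ge8L$,
$$
\mathcal R_T+\sum_{k=8L}^T\hat\sigma_k^2(x(k))\le c\sqrt{T\log(2T/\delta)}\,\log^{n+1}T . \tag{9}
$$

*Proof:* Supplement F.

Thus each node holds a computable error bound that is valid at all states and times, and its mean square along the trajectory tends to zero. The power of $T$ in (9) depends neither on the dimension nor on the noise level.

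Under persistent noise, the state error need not vanish even when $f$ is known. We therefore compare the observer with other observers that use the same measurements.

**Theorem 3.** Let Assumptions 1–4 hold. On $\mathcal E$, for all $T\ge8L$ and all $\psi\in(\mathcal H_{\kappa'})^n$,
$$
\Big(\frac1T\sum_{k=8L}^T\|\hat x(k)-x(k)\|^2\Big)^{1/2}
\le\Big(\frac1T\sum_{k=8L}^T\|\psi(r(k))-x(k)\|^2\Big)^{1/2}
+c\,(1+\|\psi\|_{\kappa'})\sqrt{\varepsilon_T\log^{n'+1}T}.
$$

*Proof:* Supplement G.

**Remark 3.** The comparator $\psi$ may depend on $f$, on the noise law and on the realized trajectory. If $\kappa'$ is squared exponential, its RKHS is dense in the continuous functions on a cube. The observer is then asymptotically at least as accurate as every continuous function of $r(k)$.

## IV. Lower Bounds

The lower bounds already hold with one sensor, full measurements and no delay. Take $n=m=p=4$, $A=0$ and $B=C=I$, without rescaling the outputs. The learner $\hat f_k$ may be any measurable rule based on $y(0),\dots,y(k)$.

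**Theorem 4.** In each case below, for every sufficiently large $T$ there are two functions $f_+$ and $f_-$ with the following property. Every learner satisfies the stated bound for one of these functions and for some trajectory with $|x(k)|\le1$.

(a) *Optimality of the rate.* The functions lie in a fixed ball of the squared exponential RKHS. The noise is i.i.d. with a fixed, known, bounded, zero-mean law. Then
$$\mathbb E\mathcal R_T\ge c\sqrt T .$$

(b) *Finite smoothness.* Let $s\ge1$ be an integer. The functions have a fixed compact support and lie in a fixed ball of $C^s$. The noise is i.i.d. with a fixed, known, bounded, zero-mean law. Then
$$\mathbb E\mathcal R_T\ge c\,T(\log T)^{-6s-1}.$$

(c) *Varying noise laws.* The functions lie in a fixed ball of the squared exponential RKHS. For some sequence of independent zero-mean noises bounded by $3$,
$$\mathbb E\mathcal R_T\ge T .$$

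*Proof:* Supplement H.

By (9) and part (a), the minimax order is $\sqrt T$ up to logarithms. In the setting of (a), ignorance of the noise law therefore costs at most logarithmic factors.

The RKHS of a Matérn kernel is a Sobolev space, so it contains the functions of part (b), with bounded norms, when $s$ is large. For these kernels, no learner achieves polynomial decay of $\mathcal R_T/T$ uniformly over bounded trajectories.

Part (c) shows that an error floor is unavoidable when, as in [1], the noise is only assumed to be bounded.

## V. Conclusion and Discussion

For entire kernels and bounded i.i.d. zero-mean noise, partial and noisy measurements impose no floor on the accuracy of a learned model. The optimal cumulative error is $\sqrt T$ up to logarithms. It is attained, together with a GP error bound, without knowledge of the noise law.

The results have three main limitations. First, the constants involve suprema of iterates of $F$ on large complex sets and can be extremely large. The theorems settle the rate, but they do not provide a practical tuning. Second, the nodes forward measurements, whereas COIN-GP exchanges only predictions and variances. A node that satisfies Assumption 2 by itself can instead run VM-GP locally and share its model. Third, the virtual measurement relies on deterministic dynamics, and Lemma 3 relies on bounded noise. Process noise of unknown law, unbounded measurement noise and the exact logarithmic factor in (9) remain open here.

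## Supplementary Material

We use McDiarmid's inequality [24] in the following form. If a function $X$ of independent variables changes by at most $c_i$ when the $i$-th variable is changed, then $\mathbb Ee^{t(X-\mathbb EX)}\le\exp(t^2\sum_ic_i^2/8)$ for all real $t$.

### A. Proof of Lemma 1

Let $\mathcal W_i$ be the set of states from which some input makes the first $i$ outputs vanish. Then $\mathcal W_0=\mathbb R^n$ and $\mathcal W_{i+1}=\ker C\cap A^{-1}(\mathcal W_i+\operatorname{im}B)$. These subspaces decrease, so $\mathcal W:=\mathcal W_n=\mathcal W_{n+1}$. Hence $A_E=A+BE$ maps $\mathcal W$ into itself for some matrix $E$.

An eigenvector $w$ of $A_E|_{\mathcal W}$ with eigenvalue $z$ gives the kernel vector $(w,Ew)$ of the matrix in Assumption 2. Thus $A_E|_{\mathcal W}$ is nilpotent. If $Bu\in\mathcal W$, choose $w\in\mathcal W$ with $(I-A_E)w=Bu$. Then $(w,Ew+u)$ is a kernel vector at $z=1$, so $u=0$.

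Now suppose $Z_j=0$. Then $x(i)\in\mathcal W$ for $j-n\le i\le j+1$. For $j-n\le i\le j$ we get $B(u(i)-Ex(i))\in\mathcal W$, and so $u(i)=Ex(i)$. Therefore $x(j)=A_E^nx(j-n)=0$ and $u(j)=0$. By linearity, $S$ and $U$ exist.

Conversely, let $(w,u)\ne0$ be a kernel vector at some $z\ne0$. The real and imaginary parts of $(z^kw,z^ku)$ are solutions with zero output, and one of them is nonzero at time $j$. ∎

### B. Proof of Lemma 2

We may assume $\eta>0$. Fix $r>0$, and let $\zeta_1,\dots,\zeta_{n_0}$ be the zeros of $q$ in $|\zeta|<2r$, with multiplicity. Jensen's formula on $|\zeta|=4r$ gives $n_0\log2\le4r$.

Put $q_0=q/\prod_i(1-\zeta/\zeta_i)$. On $|\zeta|=4r$ each factor has modulus at least one, so $|q_0|\le e^{4r}$ on that disc. Hence $4r-\log|q_0|$ is nonnegative and harmonic on $|\zeta|<2r$, with value $4r$ at the origin. Harnack's inequality gives $|q_0|\ge e^{-8r}$ on $|\zeta|\le r$.

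For real $t$ we have $|1-te^{\mathrm i\theta}/\zeta_i|\ge|\sin(\theta-\arg\zeta_i)|$. Therefore
$$
\min_{0\le t\le r}|q(te^{\mathrm i\theta})|\ge e^{-\Lambda(\theta)},\qquad \Lambda(\theta)=8r-\sum_i\log|\sin(\theta-\arg\zeta_i)| .
$$
The function $\Lambda$ is nonnegative, and its mean over the circle is $8r+n_0\log2\le12r$.

In case (i), $\log|g(re^{\mathrm i\theta})|\le\log\eta+ar+\Lambda(\theta)$.

In case (ii), integrate $(g/q)'=(g'q-gq')/q^2$ from the origin along any ray with $\Lambda(\theta)<\infty$. This gives $\log|g(re^{\mathrm i\theta})|\le\log\eta+(a+1)r+2\Lambda(\theta)$.

The function $\log|g|$ is subharmonic, and the Poisson kernel at radius $r/2$ is at most $3$. So for $|\zeta|=r/2$, the quantity $\log(|g(\zeta)|/\eta)$ is at most $(a+36)r$ in case (i) and $(a+73)r$ in case (ii). Since $r$ was arbitrary, both claims follow. ∎

### C. Proof of Lemma 3

For a finite signed measure $\omega$ with compact support in $\mathbb R^d$, define
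$$
m_\alpha=\int z^\alpha d\omega,\qquad \mathcal L\omega(t)=\int e^{t\cdot z}d\omega,\qquad \|\omega\|_\rho^*=\Big(\sum_\alpha m_\alpha^2\rho^{-2|\alpha|_1}\Big)^{1/2}.
$$
If $\omega$ is supported in $|z|\le\rho/2$, then $\|\omega\|^*_\rho=\sup_{\|h\|_\rho\le1}|\int h\,d\omega|$.

Expanding the exponential gives $|\mathcal L\omega(t)|\le\|\omega\|_\rho^*e^{\rho|t|_1}$ for $t\in\mathbb C^d$. Also $\mathcal L(\omega*\nu)=\mathcal L\omega\cdot\mathcal L\nu$. Apply Lemma 2(i) with $q=\mathcal L\nu$ on each complex line $t=\zeta t_0$, $|t_0|_1=1$. For $\rho\ge1$ this yields
$$
|\mathcal L\omega(t)|\le\|\omega*\nu\|_\rho^*\,e^{(2\rho+72)|t|_1}. \tag{10}
$$

Conversely, suppose $|\mathcal L\omega(t)|\le\eta e^{a|t|_1}$. Cauchy's estimate with radii $\alpha_l/a$ gives $|m_\alpha|\le\eta(ea)^{|\alpha|_1}$. Since $e/6<1/2$, summation gives
$$
|\mathcal L\omega(t)|\le\eta e^{a|t|_1}\ \text{ on }\mathbb C^d\quad\Longrightarrow\quad\|\omega\|^*_{6a}\le\gamma\eta . \tag{11}
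$$

Let $\omega$ be finitely supported in $\mathbb B$. By (10) with $\rho=4$ and (11) with $a=80$,
$$
\Big|\int h\,d\omega\Big|\le\gamma\|h\|_{480}\,\|\omega*\nu\|_4^* .
$$
Thus $\omega*\nu\mapsto\int h\,d\omega$ is a well-defined bounded functional on a subspace of the dual of $\mathcal S_4$. By the Riesz theorem it is represented by some $g\in\mathcal S_4$ with $\|g\|_4\le\gamma\|h\|_{480}$. Taking for $\omega$ the point mass at $z$ gives $\bar g(z)=h(z)$. ∎

### D. Proof of Theorem 1

*Step 1: concentration.* Let $\phi(y)\in\mathcal S_4$ represent evaluation at $y$. By (5), $\|\phi(Y_j)\|_4\le\gamma$. Consider the Hilbert-space-valued variables
$$
\Xi_j=\big(\phi(Y_{j-2L})\otimes\phi(Y_{j-L})\otimes\phi(Y_j),\ Z_j\otimes\phi(Y_j)\big).
$$
Each has norm at most $c$ and depends on $3L$ consecutive noise samples.

Let $X_k=\|\mathbb A_k[\Xi_j-\mathbb E\Xi_j]\|$. Terms at distance at least $3L$ are independent and $|\mathbb I_k|\ge k/2$, so $\mathbb EX_k^2\le c/k$. Changing one of the at most $k+1$ noise samples changes $X_k$ by at most $c/k$. By McDiarmid's inequality, $X_k\le c\varepsilon_k$ except with probability $\delta/(2k^2)$. Let $\mathcal E$ be the event that this bound holds for all $k\ge8L$. The rest of the proof is deterministic on $\mathcal E$.

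The three windows in $\Xi_j$ contain disjoint noise samples. Hence, simultaneously for all $g_1,g_2,g_3\in\mathcal S_4$, including data-dependent ones,
$$
\Big|\mathbb A_k\big[g_1(Y_{j-2L})g_2(Y_{j-L})g_3(Y_j)-\bar g_1(Z_{j-2L})\bar g_2(Z_{j-L})\bar g_3(Z_j)\big]\Big|\le c\varepsilon_k\prod_i\|g_i\|_4, \tag{12}
$$
$$
\big|\mathbb A_k\big[Z_j\,(g_3(Y_j)-\bar g_3(Z_j))\big]\big|\le c\varepsilon_k\|g_3\|_4 . \tag{13}
$$
Constants and coordinate functions belong to $\mathcal S_4$. They satisfy $\bar g=g$, because the noise has zero mean.

*Step 2: virtual measurements.* By Lemma 3 there is $G_l^*$ with $\|G_l^*\|_4\le\gamma K$ and $\overline{G_l^*}=\Phi_l$ on $\mathbb B$. By (4) and (12), $J_l(G_l^*)\le c\varepsilon_k$. Hence $J_l(\hat G_l)\le c\varepsilon_k$.

Put $e_j=\overline{\hat G_l}(Z_{j-L})-Z_{j,l}$. Applying (12) again gives
$$
\big|\mathbb A_k[e_j\,\bar\chi(Z_{j-2L})]\big|\le c\varepsilon_k\|\chi\|_4\qquad\text{for all }\chi\in\mathcal S_4 . \tag{14}
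$$

Let $h\in\mathcal S_{\rho_1}$. By (5) and the choice of $K$, the function $\bar h\circ\Phi\circ\Phi$ has $\mathcal S_{480}$-norm at most $\gamma\|h\|_{\rho_1}$. Lemma 3 then provides $\chi$ with $\|\chi\|_4\le\gamma^2\|h\|_{\rho_1}$ and
$$
\bar\chi(Z_{j-2L})=\bar h\big(\Phi(\Phi(Z_{j-2L}))\big)=\bar h(Z_j).
$$
Here determinism takes the place of an assumption on instrument strength. By (14), $|\mathbb A_k[e_j\bar h(Z_j)]|\le c\varepsilon_k\|h\|_{\rho_1}$.

Now apply (12) with $(g_1,g_2,g_3)=(1,\hat G_l,h)$ to obtain
$$
\big|\mathbb A_k\big[\tilde Y_{j,l}\,h(Y_j)-Z_{j,l}\,\bar h(Z_j)\big]\big|\le c\varepsilon_k\|h\|_{\rho_1}. \tag{15}
$$
Together with (13), this proves (7).

*Step 3: the second program.* For a probability measure $\pi$ on $\mathbb B$, define signed measures $W_l(\pi)$ by
$$
\int h\,dW_l(\pi)=\iint(z_l-z_l')\,h(z+z')\,d\pi(z)\,d\mu_k(z'),
$$
and put $J^0(\pi)=\max_l\|W_l(\pi)*\nu\|^*_{\rho_2}$.

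If $\|h\|_{\rho_2}\le1$ and $z\in\mathbb B$, then $\|h(z+\cdot)\|_{\rho_1}\le\gamma$ by (5). Apply (12) and (15) to these translates and integrate over $\pi$. This gives $|J(\pi)-J^0(\pi)|\le c\varepsilon_k$ for every $\pi$.

By antisymmetry, $W_l(\mu_k)=0$. The unit ball of $\mathcal S_{\rho_2}$ is uniformly bounded and uniformly Lipschitz on $[-3,3]^d$, by (5) and Cauchy's estimate. Rounding $\mu_k$ to the grid therefore gives a feasible $\pi$ with $J^0(\pi)\le c/\sqrt k$. By optimality of $\hat\mu_k$, we conclude that $J^0(\hat\mu_k)\le c\varepsilon_k$.

*Step 4: inversion.* Let $q=\mathcal L\mu_k$ and $g=\mathcal L\hat\mu_k-q$. Then $g(0)=0$ and $\mathcal LW_l(\hat\mu_k)=q\,\partial_lg-g\,\partial_lq$. By (10),
$$
|q\,\partial_lg-g\,\partial_lq|(t)\le c\varepsilon_k\,e^{(2\rho_2+72)|t|_1}.
$$
On a line $t=\zeta t_0$ with $|t_0|_1=1$, the Wronskian of $g$ and $q$ is the combination of these expressions with coefficients $t_{0,l}$. It therefore obeys the same bound. Lemma 2(ii) gives $|g(t)|\le c\varepsilon_ke^{(4\rho_2+290)|t|_1}$. By (11), $\|\hat\mu_k-\mu_k\|^*_{\rho_3}\le c\varepsilon_k$, which is (6). ∎

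### E. Proof of Lemma 4

Let $\Sigma_k^+=\sum_{j=3L}^k\kappa_{x_j}\otimes\kappa_{x_j}$. It differs from $\Sigma_k$ by $L$ bounded terms, so $\Sigma_k^++I\preceq c(\Sigma_k+I)$. By the matrix determinant lemma,
$$
\langle\kappa_{x_k},(\Sigma_k^++I)^{-1}\kappa_{x_k}\rangle=1-\frac{\det(I+\Sigma^+_{k-1})}{\det(I+\Sigma^+_k)}\le\log\frac{\det(I+\Sigma^+_k)}{\det(I+\Sigma^+_{k-1})}.
$$
The sum in the lemma is thus at most $c\log\det(I+\Sigma_T^+)$.

Let $\ell=\lceil\log_2T\rceil$. The functions in $\mathcal H_\kappa$ whose Taylor coefficients vanish up to total degree $\ell$ form a subspace of codimension at most $(\ell+1)^n$. For such $g$, the Schwarz lemma applied to $\zeta\mapsto g(\zeta x_j)$ on $|\zeta|\le2$ gives $|g(x_j)|\le c2^{-\ell}\|g\|_\kappa$.

By the min–max principle, all but $(\ell+1)^n$ eigenvalues of $\Sigma_T^+$ are at most $c/T$. All eigenvalues are at most $cT$, and at most $T$ of them are nonzero. Hence $\log\det(I+\Sigma_T^+)\le(\ell+1)^n\log(1+cT)+c$. ∎

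### F. Proof of Theorem 2

Fix a component $l$. Let $\hat\Sigma$ and $\hat b$ be the quantities in (2) for the data of Algorithm 1. Let $\Sigma_k$ be as in Lemma 4, with $x_j=x(j)=SZ_j$. The function $(Uz)_l-f_l(Sz)$ vanishes on the support of $\mu_k$. So for $\|g\|_\kappa\le1$,
$$
\langle g,(\hat\Sigma-\Sigma_k)g\rangle=|\mathbb I_k|\int g(Sz)^2\,d(\hat\mu_k-\mu_k),
$$
$$
\langle g,\hat b-\hat\Sigma f_l\rangle=|\mathbb I_k|\int g(Sz)\big((Uz)_l-f_l(Sz)\big)\,d(\hat\mu_k-\mu_k).
$$
Since $\kappa$ is entire, both integrands have $\mathcal S_{\rho_3}$-norm at most $c$. By (6), both expressions are at most $ck\varepsilon_k$ in modulus. Recall that $\lambda_k=c_0k\varepsilon_k$, and fix $c_0$ so large that
$$
\|\hat\Sigma-\Sigma_k\|\le\lambda_k,\qquad\|\hat b-\hat\Sigma f_l\|_\kappa\le\Gamma\lambda_k .
$$

Write $M=\hat\Sigma+2\lambda_kI$. Then $\hat f_{k,l}-f_l=M^{-1}e$, where $e=\hat b-\hat\Sigma f_l-2\lambda_kf_l$ has norm at most $3\Gamma\lambda_k$. Hence
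$$
|\hat f_{k,l}(x)-f_l(x)|\le\|M^{-1/2}\kappa_x\|_\kappa\|M^{-1/2}e\|_\kappa\le\frac{\hat\sigma_k(x)}{\sqrt{2\lambda_k}}\cdot\frac{3\Gamma\lambda_k}{\sqrt{2\lambda_k}}=\tfrac32\Gamma\hat\sigma_k(x).
$$

Moreover, $M\succeq\Sigma_k+\lambda_kI\succeq\Sigma_k+I$. Therefore
$$
\hat\sigma_k^2(x)\le2\sigma_k^2(x)\le2\lambda_k\langle\kappa_x,(\Sigma_k+I)^{-1}\kappa_x\rangle .
$$
This proves (8). Lemma 4 gives (9), since $\lambda_k\le\lambda_T$ and the first $8L$ terms of $\mathcal R_T$ sum to at most $c$. ∎

### G. Proof of Theorem 3

*An observer with exact labels.* For $k\ge3L$, let $\psi_k$ minimize
$$
\mathcal C_k(\psi)=\sum_{j=3L}^{k-1}\|x(j)-\psi(r(j))\|^2+\lambda_k\|\psi\|_{\kappa'}^2,
$$
and put $e_k=\|x(k)-\psi_k(r(k))\|$. Let $\bar\kappa$ bound $\kappa'(r,r)$ on $|r|\le2$. Since $\lambda_k$ increases,
$$
\mathcal C_{k+1}(\psi)\ge\mathcal C_k(\psi_k)+\lambda_k\|\psi-\psi_k\|_{\kappa'}^2+\|x(k)-\psi(r(k))\|^2\ge\mathcal C_k(\psi_k)+\frac{e_k^2}{1+\bar\kappa/\lambda_k}.
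$$
Telescoping gives $\sum_{k=3L}^Te_k^2/(1+\bar\kappa/\lambda_k)\le\mathcal C_{T+1}(\psi)$ for every $\psi$.

The choice $\psi=0$ shows that $\sum_{k\le T}e_k^2\le cT$ for all $T$. As $\lambda_k\ge\sqrt k$, summation by parts gives $\sum_{k\le T}e_k^2/\lambda_k\le c\sqrt T$. Consequently,
$$
\sum_{k=8L}^Te_k^2\le\sum_{k=8L}^T\|x(k)-\psi(r(k))\|^2+c\lambda_T(1+\|\psi\|^2_{\kappa'}). \tag{16}
$$
We also have $\|\psi_k\|_{\kappa'}^2\le\mathcal C_k(0)/\lambda_k\le c\sqrt k$.

*Comparison with the actual observer.* Let $\varphi_j=\kappa'_{r(j)}$ and $\Sigma_k'=\sum_{j\in\mathbb I_k}\varphi_j\otimes\varphi_j$. Subtracting the normal equations gives, componentwise,
$$
(\Sigma_k'+\lambda_kI)(\hat\psi_k-\psi_k)=\sum_{j\in\mathbb I_k}S(\tilde Y_j-Z_j)\,\varphi_j-\sum_{j=k-L+1}^{k-1}\big(x(j)-\psi_k(r(j))\big)\varphi_j .
$$
The vector $r(j)$ is part of $Y_j$ and $\kappa'$ is entire, so (7) bounds the norm of the first sum by $c\lambda_k$. The second sum has norm at most $ck^{1/4}\le c\lambda_k$. By the Cauchy–Schwarz inequality,
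$$
\|\hat x(k)-\psi_k(r(k))\|^2\le c\lambda_k\langle\varphi_k,(\Sigma_k'+I)^{-1}\varphi_k\rangle .
$$
By Lemma 4 applied to $\kappa'$, these terms sum to at most $c\lambda_T\log^{n'+1}T$. The triangle inequality in $\ell_2$ and (16) complete the proof. ∎

### H. Proof of Theorem 4

We draw the sign $\pm$ and the initial state at random, and bound the average risk from below. Giving the learner side information can only lower the optimal risk.

We use the following two-point bound. Suppose the side information has the same law under both signs and determines $x(k)$. Suppose also that $\|f_+(x(k))-f_-(x(k))\|=2a$. Then the conditional average risk at time $k$ is at least
$$
a^2(1-\mathrm{TV}), \tag{17}
$$
where $\mathrm{TV}$ is the total variation distance between the two conditional laws of the data.

**A source of hidden digits.** Identify the first two state coordinates with $u\in\mathbb C$. For digits $b_j\in\{0,1,2\}$, set
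$$
\theta_k=2\pi\sum_{i\ge0}b_{k+i}5^{-i-1}\in[0,\pi],\qquad u_k=e^{\mathrm i\theta_k}.
$$
Then $5\theta_k=2\pi b_k+\theta_{k+1}$, so $u_{k+1}=u_k^5$.

In parts (a) and (b), both coordinates of $u$ carry independent uniform noise on $[-80,80]$. We realize this noise by subtractive dithering [25]. For each time and coordinate, draw an independent dither $\tau$ uniformly from $[0,160)$. Report a real number $a$ as the unique point of $\tau+160\mathbb Z$ in $[a-80,a+80)$.

Given the dithers, let $\Delta_k$ be the least $i\ge0$ such that the observation of $u_k$, as a function of the digits, depends only on $b_k,\dots,b_{k+i-1}$. The $\Delta_k$ are i.i.d. and independent of the digits. Each of the $3^i$ choices of these $i$ digits confines $\theta_k$ to an interval of length $\pi5^{-i}$. Hence $\mathbb P(\Delta_k>i)\le\frac\pi{80}(3/5)^i$, and summation gives
$$
\mathbb E\,(3/2)^{(\Delta_k-i)_+}\le1+\tfrac15(3/5)^i\qquad(i\ge0).
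$$

Call an index *free* if it lies in no interval $[k,k+\Delta_k)$. Given the dithers, the observations of $u$ do not depend on the free digits.

Let $\mathrm{fr}(\mathcal B)$ be the number of free indices in an interval $\mathcal B$ starting at $j$. The other indices of $\mathcal B$ number at most $\sum_{k\in\mathcal B}\Delta_k+\sum_{i=1}^{j}(\Delta_{j-i}-i)_+$. By independence,
$$
\mathbb E\,(2/3)^{\mathrm{fr}(\mathcal B)}\le(2/3)^{|\mathcal B|}(6/5)^{|\mathcal B|}e^{3/10}\le2\,(4/5)^{|\mathcal B|}. \tag{18}
$$

**Part (a).** Write $x=(u,w)\in\mathbb C^2$. Let $\eta=\eta_0T^{-1/4}$ for a small constant $\eta_0\le1/4$, and set
$$
f_\pm(u,w)=e^{(1+\eta^2-\|x\|^2)/2}\,(u^5,\ \pm u^2w).
$$
By (3), the RKHS norms are bounded independently of $T$. The torus $|u|=1$, $|w|=\eta$ is invariant, and the exponential factor equals one on it.

Draw the digits independently and uniformly from $\{0,1\}$, and draw an independent uniform sign $\varsigma_0$. We obtain the trajectory
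$$
w_j=\eta\,\varsigma_je^{\mathrm i\theta_j/2},\qquad\varsigma_{j+1}=\pm(-1)^{b_j}\varsigma_j .
$$
Each coordinate of $w$ carries independent noise with density $\varrho(y)\propto(1-y^2)^4$ on $[-1,1]$.

*Side information.* Fix $k\le T$. Reveal the dithers, the sign $\varsigma_k$, and all digits except the free ones before $k$. This information has the same law under $f_+$ and $f_-$. It determines $x(k)$ and the observations of $u$.

Cut $\{0,\dots,k\}$ into blocks, with a cut after each free $j<k$. By (18), two indices $j,j'$ share a block with probability at most $2(4/5)^{|j-j'|}$. Thus $\mathbb E\sum_{\mathcal B}|\mathcal B|^2\le18(T+1)$. With probability at least $1/2$,
$$
\sum_{\mathcal B}|\mathcal B|^2\le36(T+1). \tag{19}
$$
Condition on side information satisfying (19), and fix either of the two functions.

*Decorrelation.* Let $\mathcal B_*$ be the last block. The signs $\varsigma_j$ at the right endpoints of the other blocks are in bijection with the hidden digits. They are therefore independent and uniform.

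Flipping the sign of one block $\mathcal B$ negates $\varsigma_j$ on $\mathcal B$ and changes only the digits at the adjacent cuts. The later $w_j$ do not change. The earlier $w_j$ change by at most $2\eta$ in total, since the influence of a digit on earlier angles decays with ratio $1/5$. So the changes of all the $w_j$ sum to at most $4\eta|\mathcal B|$.

Flipping all blocks other than $\mathcal B_*$ preserves the law, negates all their signs, and changes only the last hidden digit. It follows that $\sum_{j\le k}|\mathbb Ew_j|\le2\eta|\mathcal B_*|$.

Let $w'$ be a conditionally independent copy of $w$, and put $X=\sum_{j\le k}\operatorname{Re}(w_j\overline{w_j'})$. McDiarmid's inequality, applied with $w'$ fixed, gives for $\beta\ge0$
$$
\mathbb Ee^{\beta X}\le\exp\Big(2\beta\eta^2|\mathcal B_*|+2\beta^2\eta^4\sum_{\mathcal B}|\mathcal B|^2\Big). \tag{20}
$$

*Second moment.* We use a truncated second-moment argument (cf. [26]). Let $\Omega=[-1+\eta,1-\eta]$. For $|a|,|a'|\le\eta$, define
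$$
\Psi(a,a')=\int_\Omega\frac{\varrho(y-a)\varrho(y-a')}{\varrho(y)}\,dy .
$$
On $\Omega$ we have $|\varrho^{(i)}(y-a)|\le c(1-|y|)^{4-i}$ for $i\le4$. So the derivatives of $\Psi$ of total order at most four are bounded uniformly in $\eta$.

Since $\Psi(-a,-a')=\Psi(a,a')$, we get $\partial_a\partial_{a'}\Psi=\beta+O(\eta^2)$, where $\beta=\int_\Omega\varrho'^2/\varrho\le c$. Moreover $\Psi(a,0)\le1$, $\Psi(0,a')\le1$ and $\Psi(0,0)\ge1-c\eta^5$. Integrating the mixed derivative gives
$$
\Psi(a,a')\le1+\beta aa'+c\eta^4 .
$$

Let $P$ be the conditional density of the $2(k+1)$ scalar observations of $w$, and let $P_0$ be the density of pure noise. By (19) and (20),
$$
\int_{\Omega^{2(k+1)}}\frac{P^2}{P_0}\le e^{cT\eta^4}\,\mathbb Ee^{\beta X}\le e^{c\eta_0^2}.
$$
Both $P$ and $P_0$ give mass at most $cT\eta^5\le c\eta_0^5$ to the complement of $\Omega^{2(k+1)}$. Hence
$$
\int_{\Omega^{2(k+1)}}\frac{(P-P_0)^2}{P_0}\le e^{c\eta_0^2}-1+c\eta_0^5 .
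$$
For small $\eta_0$, it follows that $P$ is within $1/4$ of $P_0$ in total variation.

This holds for both functions, so $\mathrm{TV}\le1/2$ whenever (19) holds. By (17) with $a=\eta$, the average risk at each $k\le T$ is at least $\eta^2/4$. Summing over $k$ gives at least $\eta_0^2\sqrt T/4$.

**Part (b).** Write $x=(u,\xi,w)\in\mathbb C\times\mathbb R\times\mathbb R$. Put $\ell=\lceil5\log(4T)\rceil$ and $\eta=\frac23\ell^{-3}$.

The three values of $b_k$ place $u_k$ in three disjoint closed arcs. So there are fixed smooth functions $\beta_1,\beta_2$ with $\beta_i(u_k)=\mathbf 1\{b_k=i\}$. Let
$$
f_\pm(u,\xi,w)=\Big(u^5,\ \ (1-\beta_2(u))\,\xi+\eta\beta_1(u),\ \ \pm\eta^s\beta_2(u)\cos(\pi\xi/\eta)\Big),
$$
multiplied by a fixed smooth cutoff equal to one on $[-1,1]^4$. The $C^s$ norms are bounded independently of $T$.

Let the digit sequence consist of periods, each made of $\ell$ independent uniform bits followed by the digit $2$. Start from $\xi_0=w_0=0$. Within a period, $\xi$ runs through $\eta$ times the partial sums of the bits. It is then reset to zero, and $w$ takes for one step the value $\pm\eta^s\chi$, where $\chi\in\{1,-1\}$ is the parity of the bits.

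The coordinates $\xi$ and $w$ carry independent noise with density $\varrho$. This time $\varrho$ is the convolution of the centered uniform densities on intervals of lengths $i^{-2}$, $i\ge1$. Differentiating each of the first $t$ factors once gives $\|\varrho^{(t)}\|_{L^1}\le\prod_{i\le t}2i^2\le(2\ell^2)^t$ for $t\le\ell$.

Let $k\le T$ be the last index of a period. Reveal the dithers and all digits except the free bits of the earlier periods. Also let the learner observe $w_0,\dots,w_k$ without noise. Given the side information, the earlier periods are independent experiments. The remaining data are independent of them and have the same law under both signs.

Consider an earlier period with $t$ free bits, and let $\boldsymbol\xi\in\mathbb R^\ell$ collect its values of $\xi$ after the initial zero. The total variation distance between its two laws is
$$
\int\big|\mathbb E\big[\chi\,\varrho^{\otimes\ell}(y-\boldsymbol\xi)\big]\big|\,dy,
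$$
where the expectation is over the free bits. Up to sign, this expectation is $2^{-t}$ times a $t$-fold finite difference of $\varrho^{\otimes\ell}$. Each step of the difference is $\eta$ times a vector in $\{0,1\}^\ell$. The distance is therefore at most
$$
2^{-t}(\eta\ell)^t(2\ell^2)^t=(2/3)^t .
$$

Summing over the periods and using (18), we get $\mathbb E\,\mathrm{TV}\le2T(4/5)^\ell\le1/2$. By (17), the average risk at time $k$ is at least $\eta^{2s}/2$. There are $\lfloor(T+1)/(\ell+1)\rfloor$ such times, which proves (b).

**Part (c).** Take $f_\pm(u,w)=\pm e^{(1-\|x\|^2)/2}(u^5,0)$ on $\mathbb C^2$. Let $u_0$ be uniform on the unit circle and let $w_0=0$.

Given the trajectory, let $y(j)=(2e^{\mathrm i\vartheta_j},0)$, where the angles $\vartheta_j$ are independent with densities $\big(1+\operatorname{Re}(e^{\mathrm i\vartheta}\overline{u_j})\big)/2\pi$. Then $\mathbb E\,y(j)=x(j)$. So for each trajectory the noises are independent, have zero mean and are bounded by $3$.

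Under either sign, $u_k$ is uniform on the circle. Given $u_{j+1},\dots,u_k$, the point $u_j$ is uniform on five points whose sum is zero. Average the product of the densities over $u_0,u_1,\dots,u_{k-1}$, in this order. Each averaging replaces one factor by $1/2\pi$. Hence the joint law of $(y(0),\dots,y(k),x(k))$ does not depend on the sign. By (17) with $a=1$, the average risk is at least one at every step. ∎
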